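\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remarks}{Remarks}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\Aloc}{A_d^{\mathrm{loc}}}
\newcommand{\Acyc}{A_d^{\mathrm{cyc}}}

\begin{document}

\title{Approximation of ranking hierarchies with concave agony}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agony extracts a hierarchy from a directed network by ranking the nodes so that the links pointing against the ranking are as cheap as possible. A link that misses the forward direction by $y$ ranks is charged $y^d$. The exponents $0<d<1$ have been proposed as a way to soften the resolution limit of the method, but they make the minimisation NP-hard. We ask how well the minimum can be approximated. For every fixed $0<d<1$ we give a randomised polynomial-time algorithm with ratio $(\log N)^{1-d+o(1)}$ on networks with $N$ nodes, and we prove that the exponent $1-d$ is exact for the linear programme that it rounds. We also show that the relaxation by cycles, which works for both $d=0$ and $d=1$, can be wrong by a power of $N$ for every exponent in between, and that no constant ratio is possible under the Unique Games Conjecture.
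\end{abstract}

\section{Introduction}

Many directed networks are close to being layered: their nodes can be sorted into ordered classes so that most links go from a lower class to a higher one. Dominance among animals, the flow of messages in an organisation and the following relation on social media are standard examples \cite{gupte,tatti}. To recover the classes one assigns a cost to each link that disagrees with the order, and one looks for the ranking of least total cost. This cost is called \emph{agony}.

In the original definition of Gupte et al.\ \cite{gupte}, the cost of a link is proportional to the size of the disagreement. Letizia, Barucca and Lillo \cite{lbl} raised this size to a power $d$ and studied the cases $d=0,1,2$ on random graphs with planted classes. They found that $d=0$ breaks the classes into single nodes, whereas $d=1$ and $d=2$ merge or invert them unless the hierarchy is strong. They therefore suggested that the best exponents lie strictly between $0$ and $1$, and they observed that no method of optimisation was available there.

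What is known about this range is negative. Tatti \cite{tatti} proved that convex penalties can be minimised in polynomial time and that concave ones lead to NP-hard problems. Breitkopf et al.\ \cite{breitkopf} recently extended the hardness to unweighted graphs with two prescribed classes. The question of approximation does not seem to have been raised. The guarantees that follow from the algorithms for $d=0$ and $d=1$ are powers of the number $N$ of nodes, for example $\sqrt N$ when $d=1/2$.

In this paper we show that for every fixed $0<d<1$ one can find, in randomised polynomial time, a ranking whose agony is within a factor
\[
O\Big(\big(\log N\,(\log\log N)^2\big)^{1-d}\Big)
\]
of the minimum. The exponent of $\log N$ thus interpolates linearly between the classical ratio $O(\log N\log\log N)$ for $d=0$ \cite{seymour,even} and the exact solution for $d=1$. The algorithm rounds a linear programme on triples of nodes, and we prove that this programme can underestimate agony by a factor $\Omega((\log N)^{1-d})$. Its worst-case accuracy is therefore $(\log N)^{1-d+o(1)}$.

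Although the answer interpolates between the two known cases, their common method does not. Both rest on a linear programme with one constraint for each cycle. We show that for $0<d<1$ this programme can be wrong by a factor $\Omega(N^{d(1-d)})$.

Our rounding borrows several ideas. The programme on triples is a low level of the hierarchy of Sherali and Adams \cite{sa}. Selecting centres with exponential random bonuses is the technique of Miller, Peng and Xu \cite{mpx}. Using one random priority on all scales, so that the losses telescope, is the idea of Fakcharoenphol, Rao and Talwar \cite{frt}, which builds on \cite{ckr}. One of our lemmas is a variant of the isolation argument of Mulmuley, Vazirani and Vazirani \cite{mvv}. The partitioning methods just cited, like those for metric labelling \cite{kt}, concern symmetric distances and try to keep neighbours together. Agony is asymmetric and requires every link to climb by a full rank. The main new ingredient is a construction that secures this climb on all scales at once.

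The plan is the following. Section~\ref{sec:agony} recalls the definition of agony. Section~\ref{sec:relax} introduces the two relaxations, Section~\ref{sec:round} describes the algorithm and states its guarantee, and Section~\ref{sec:limits} gives the lower bounds. Section~\ref{sec:concl} lists what remains open. All proofs are in Appendix~\ref{ap}.

\section{Agony}\label{sec:agony}

Let $G=(V,E)$ be a directed graph with $N\ge3$ nodes and positive integer weights $\omega_{uv}$ on its links. The graph is \emph{binary} if all weights equal $1$. A \emph{ranking} is a function $r:V\to\mathbb Z$. A link $(u,v)$ is \emph{forward} if $r(u)<r(v)$ and \emph{backward} otherwise. Writing $t_+=\max(t,0)$, we call $(r(u)+1-r(v))_+$ its \emph{violation}. Following \cite{lbl}, we set
\[
A_d(G,r)=\sum_{(u,v)\in E}\omega_{uv}\,\big(r(u)+1-r(v)\big)_+^{\,d},
\qquad A_d^*(G)=\min_r A_d(G,r),
\]
with $0^0=0$. Unless stated otherwise, $d\in(0,1)$ is fixed and implied constants may depend on it.

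\begin{remarks}\leavevmode
\begin{enumerate}
\item Translating a ranking and closing the gaps between its classes increases no violation. Hence we may always assume that the ranks lie in $\{1,\dots,N\}$.
\item For such a ranking every violation is at most $N$, so that
\[
A_d\le A_1\le N^{1-d}A_d,\qquad A_0\le A_d\le N^dA_0 .
\]
\item The function $y\mapsto y^d$ is subadditive. One large violation is therefore cheaper than several small ones with the same total.
\end{enumerate}
\end{remarks}

The minimum $A_1^*$ is the value of a circulation problem \cite{gupte,tatti}. The minimum $A_0^*$ is the least weight of a feedback arc set, which can be approximated within $O(\log N\log\log N)$ \cite{seymour,even}. By the second remark, these algorithms approximate $A_d^*$ within $N^{1-d}$ and $O(N^d\log N\log\log N)$ respectively. We are not aware of a better guarantee in the literature. To improve on it we first need a good lower bound for $A_d^*$.

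\section{Relaxations of agony}\label{sec:relax}

\subsection{Relaxation by cycles}

The violations along a directed cycle $\mathcal C$ add up to at least its length $|\mathcal C|$. By subadditivity, their $d$-th powers add up to at least $|\mathcal C|^d$. Hence $A_d^*(G)$ is bounded below by
\[
\Acyc(G)=\min\Big\{\sum_{e\in E}\omega_ex_e\;:\;x\ge0,\ \ \sum_{e\in \mathcal C}x_e\ge|\mathcal C|^d\ \text{ for every directed cycle }\mathcal C\Big\}.
\]
For $d=1$ this is the dual of the circulation problem, so it is exact. For $d=0$ it is the programme rounded in \cite{seymour,even}. For the other exponents it misses an obstruction. If a part of the network is acyclic but has very long paths, then making its links forward spreads its nodes over many ranks, and the links that attach it to the rest become expensive. The cycle constraints do not capture this effect.

\begin{proposition}\label{p:cycle}
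For every $0<d<1$ there are arbitrarily large weighted graphs $G$ with
\[
A_d^*(G)\ge\Omega\big(N^{d(1-d)}\big)\,\Acyc(G)>0 .
\]
\end{proposition}

\subsection{Relaxation by triples}

A \emph{local ranking} assigns to every set $S\subseteq V$ with $|S|\le3$ a probability distribution on $\{1,\dots,N\}^S$, in such a way that the distribution of a subset of $S$ is the marginal of the distribution of $S$. Any function of at most three ranks $r_u,r_v,r_w$ then has a well-defined mean, which we denote by $\tE$. Any inequality between such functions of the same three ranks passes to their means. We define
\[
\Aloc(G)=\min\sum_{(u,v)\in E}\omega_{uv}\,\tE\,(r_u+1-r_v)_+^{\,d},
\]
where the minimum is over local rankings. This is a linear programme with $O(N^6)$ variables. Every ranking with values in $\{1,\dots,N\}$ is a local ranking, so $\Aloc(G)\le A_d^*(G)$.

\section{Looking for near-optimal hierarchies}\label{sec:round}

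A local ranking need not come from a distribution on rankings of the whole graph. This leads to our main question:

\medskip
\emph{Given a local ranking, can one sample a true ranking in which every link pays, on average, not much more than it pays in the local one?}
\medskip

The mean rank $\mu(v)=\tE\,r_v$ does not work. On a directed cycle, mix uniformly the $N$ rotations of the ranking $1,2,\dots,N$. Each of them has agony $N^d$, but $\mu$ is constant and has agony $N$. A good rounding has to turn small certain violations into large rare ones, and it has to do so separately on each scale of violation.

\subsection{Scales and distances}

We use the parameters
\begin{gather*}
\gamma=d/2,\qquad \lambda=2^{1-\gamma},\qquad \Gamma=5/(2^\gamma-1),\\
L=\lceil\log_2N\rceil+1,\qquad T=\lceil\ln L\rceil,\qquad \tau=\ln(2N),\qquad Q=2(\tau+T).
\end{gather*}
For a positive integer $c$, let $M=2^b$ be the least power of two that satisfies the first inequality in
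\begin{equation}\label{eq:par}
M\ge124\,TL+24\,cQ,\qquad\qquad \Gamma\,c\,b\,M\le2^{\gamma c}.
\end{equation}
We take the least $c$ for which the second inequality holds as well. It exists because the left side grows only polynomially in $c$. For large $N$ the value $\lceil(2/\gamma)\log_2L\rceil$ is admissible, so
\begin{equation}\label{eq:size}
c=O(\log\log N),\qquad bM=O\big(\log N\,(\log\log N)^2\big).
\end{equation}

Each level $j=0,\dots,L$ has a \emph{scale} $\Delta_j=b\,2^j$ and a \emph{step} $J_j=2^j/M$. For nodes $u,v$ and an integer $s$ we put
\[
\phi_j(t)=\min\big(t_+,\ \Delta_j^{1-\gamma}t_+^{\gamma}\big),\qquad
\rho_j(u,v;s)=\tE\,\phi_j(r_u+s-r_v),\qquad \rho_j(u,v)=\rho_j(u,v;0).
\]
Thus $\rho_j(u,v)$ measures how far $u$ lies above $v$, with a discount for differences larger than $\Delta_j$.

\subsection{Chains}

We locate each node through a sequence of reference nodes, one for each level. A \emph{chain} $\pi$ consists of nodes $w_1,\dots,w_L$, not necessarily distinct, and integer \emph{offsets} $s_1,\dots,s_L$ with $0\le s_j\le\Delta_{j-1}$. When the chain is used for a node $x$, we set $w_0=x$ and $s_0=0$. Informally, the chain asserts that on the scale $\Delta_j$ the node $x$ lies $s_j$ ranks below $w_j$.

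The cost of a chain has three deterministic ingredients:
\begin{align*}
B_x(\pi)&=\mu(w_L)-s_L+\sum_{j=1}^L\rho_{j-1}(w_{j-1},w_j;\,s_j-s_{j-1}),\\
H(\pi)&=\sum_{i=2c}^{L}a_i\,\rho_i(w_{p(i)},w_i),
\qquad\text{where}\quad p(i)=c\big(\lfloor i/c\rfloor-1\big),\quad a_i=\lambda^{p(i)-i}/c,\\
\psi_j(s)&=J_j\big(2^{s/2^{j-1}}-1\big).
\end{align*}
Note that $c\le i-p(i)<2c$ and that each value of $p$ is taken at most $c$ times.

The cost also involves independent random variables. For each node $w$, let $\xi_w$ be exponential with mean $1$. For each node $w$ and each $j=1,\dots,L$, let $\zeta_{j,w}$ have density
\[
q(z)=2e^{-2z}/(1-e^{-2T}),\qquad 0\le z\le T.
\]
The \emph{cost} of $\pi$ for $x$ is
\begin{equation}\label{eq:cost}
C_x(\pi)=B_x(\pi)+H(\pi)+\sum_{j=1}^L\left(\psi_j(s_j)-J_j\,\xi_{w_j}
+J_j\left\lceil\frac{3\rho_j(x,w_j)}{J_j}-\zeta_{j,w_j}\right\rceil\right).
\end{equation}

\subsection{The ranking}

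The algorithm has three steps.
\begin{enumerate}
\item Draw the variables $\xi$ and $\zeta$, repeating until $\xi_w\le\tau$ for all $w$.
\item For every node $x$, compute $\Phi(x)=\min_\pi C_x(\pi)$ by dynamic programming.
\item Draw one $U$ uniformly from $[0,1)$ and output $r(x)=\lfloor2\Phi(x)+U\rfloor$.
\end{enumerate}

To see the idea, take a link $(u,v)$ and the cheapest chain for $v$. Increase all its offsets by one and use it for $u$. The term $-s_L$ gains one unit, which is the climb that the link requires. The terms $\psi_j$ give part of this gain back; they are there to keep the offsets away from their upper bounds, so that the increase is allowed. The ceilings change only by multiples of $J_j$, and the random bonuses make such changes rare. This is how the violations are concentrated.

The difficulty is that the bonuses can be as large as $\log N$. If each of the $L$ levels had to absorb them separately, we would need $M$ of order $\log^2N$, and the exponent would be $2(1-d)$. The term $H$ avoids this. It ensures that a low reference node of the cheapest chain can replace the higher ones at little cost. Since $\xi_w$ is the same on all levels, only differences of bonuses along the chain then matter, and these telescope.

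The following proposition is our main result.

\begin{proposition}\label{p:main}
Fix $0<d<1$. For every local ranking the algorithm runs in expected polynomial time, and its output satisfies, for all nodes $u,v$,
\[
\E\,\big(r(u)+1-r(v)\big)_+^{\,d}\le\alpha\;\tE\,(r_u+1-r_v)_+^{\,d},
\qquad\alpha=O\Big(\big(\log N\,(\log\log N)^2\big)^{1-d}\Big).
\]
In particular, starting from an optimal local ranking of a weighted graph $G$,
\[
\Aloc(G)\le A_d^*(G)\le\E\,A_d(G,r)\le\alpha\,\Aloc(G).
\]
\end{proposition}

By Markov's inequality, the best of $k$ independent runs has agony at most $2\alpha A_d^*(G)$ with probability at least $1-2^{-k}$.

\section{Limits of approximation}\label{sec:limits}

\subsection{The exponent $1-d$}

No other rounding of local rankings can improve the exponent. On a graph of large girth, three nodes cannot detect that the ranks fail to increase consistently around long cycles. Graphs of large girth are a standard source of such examples for ordering problems \cite{nv,cmm}. Here we also need the local ranking to use only $O(\log N)$ classes, so that its rare backward links are short.

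\begin{proposition}\label{p:gap}
For every $0<d<1$ there are arbitrarily large binary graphs $G$ with
\[
A_d^*(G)\ge\Omega\big((\log N)^{1-d}\big)\,\Aloc(G)>0 .
\]
\end{proposition}

\subsection{Constant factors}

For general algorithms we prove a weaker statement. It assumes the Unique Games Conjecture of Khot \cite{khot}. A proof of the conjecture has recently been announced \cite{ugt}; we keep it as a hypothesis. The corresponding statement for $d=0$ is known \cite{ghmrc}. It does not transfer directly, because a small feedback arc set may consist of very long backward links. We use instead a theorem of Svensson \cite{svensson} on destroying long paths in acyclic graphs.

\begin{proposition}\label{p:hard}
Assume the Unique Games Conjecture. For every $0<d<1$ it is NP-hard to approximate $A_d^*$ within any constant factor, even on binary graphs.
\end{proposition}

\section{Conclusion}\label{sec:concl}

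We have studied the approximation of agony in the range $0<d<1$ proposed in \cite{lbl}. The relaxation by cycles loses a power of $N$ throughout this range. The relaxation by triples loses $(\log N)^{1-d+o(1)}$ in the worst case, and a ranking with this guarantee can be found in randomised polynomial time. Lowering the exponent from $1$ to $1-\varepsilon$ thus costs at most a factor $(\log N)^{\varepsilon+o(1)}$ in the quality of the optimisation.

Three questions remain. First, our upper and lower bounds for the relaxation differ by a factor $(\log\log N)^{2(1-d)}$. Second, we have shown that the exponent $1-d$ is optimal for this relaxation, but not for all efficient algorithms. Third, the linear programme and the constants are too large for the networks met in applications. A faster method would make it possible to test on data whether intermediate exponents improve the resolution.

\appendix
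\section{Detailed proofs}\label{ap}

We begin with a construction that is used for Propositions~\ref{p:cycle} and~\ref{p:hard}. Let $F$ be a directed acyclic graph with $n$ nodes and let $k$ be a positive integer. The weighted graph $G(F,k)$ has a hub $z$ and two nodes $v^-,v^+$ for each node $v$ of $F$. Its links are:
\begin{itemize}
\item \emph{hub links} $(z,v^-)$ and $(v^-,z)$ of weight $1$, for each node $v$;
\item \emph{inner links} $(v^-,v^+)$ of weight $k$, for each node $v$;
\item \emph{heavy links} $(u^+,v^-)$ of weight $kn$, for each link $(u,v)$ of $F$.
\end{itemize}

\begin{lemma}\label{l:hub}
If every set of at least $n/2$ nodes of $F$ contains a directed path with more than $2k^{1/d}+1$ nodes, then $A_d^*(G(F,k))\ge kn/4$.
\end{lemma}

\begin{proof}
Suppose that $r$ has agony less than $kn/4$. Then all heavy links are forward, and fewer than $n/4$ inner links are backward. If $|r(v^-)-r(z)|\ge k^{1/d}$, one of the hub links of $v$ costs at least $k$, so this happens for fewer than $n/4$ nodes $v$. More than $n/2$ nodes have neither defect, and they contain a path with more than $2k^{1/d}+1$ nodes. Along this path the integers $r(v^-)$ increase strictly and stay in an interval of length $2k^{1/d}$, which is impossible.
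\end{proof}

\subsection{Proof of Proposition~\ref{p:cycle}}

Let $F$ have nodes $1,\dots,n$, with $n\ge8$, and all links $(u,v)$ with $u<v$. Put $k=\lfloor(n/8)^d\rfloor$ and $G=G(F,k)$. Every set of nodes of $F$ is the node set of a path, and $2k^{1/d}+1\le n/4+1<n/2$. By Lemma~\ref{l:hub}, $A_d^*(G)\ge kn/4$.

Set $x_e=k^d$ on hub links, $x_e=2k^{d-1}$ on inner links and $x_e=0$ on heavy links. Every cycle passes through $z$ and consists of two hub links, $t$ inner links and $t$ heavy links, for some $t\ge0$. Its constraint holds because
\[
(2t+2)^d\le2(t+k)^d\le2k^d(1+t/k)=2k^d+2tk^{d-1}.
\]
Hence $0<\Acyc(G)\le4nk^d$, and the ratio is at least $k^{1-d}/16$. As $N=2n+1$, this is $\Omega(N^{d(1-d)})$. \qed

\subsection{Proof of Proposition~\ref{p:main}}

\paragraph{Properties of the distances.}
The function $\phi_j$ is non-decreasing, equals $t_+$ for $t\le\Delta_j$, and is concave on $[0,\infty)$. It is therefore subadditive on $\mathbb R$. For all nodes $u,v,w$ we have $\rho_j(v,v;s)\le s_+$ and
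\begin{align}
\rho_j(u,w;s+s')&\le\rho_j(u,v;s)+\rho_j(v,w;s'),\label{eq:tri}\\
\rho_j(u,v)\le\rho_i(u,v)&\le\lambda^{i-j}\rho_j(u,v)&&\text{if }i\ge j,\label{eq:cmp}\\
\rho_j(u,v;s)&\le\rho_{j-1}(u,v;s)+\rho_j(u,v)&&\text{if }s\le\Delta_{j-1},\label{eq:split}\\
\mu(u)+s-\mu(v)&\le\rho_L(u,v;s)&&\text{if }s\le\Delta_{L-1}.\label{eq:top}
\end{align}
Indeed, \eqref{eq:tri} is subadditivity, averaged over the distribution of $\{u,v,w\}$, and \eqref{eq:cmp} follows from the definition of $\phi_j$. For \eqref{eq:split} we check that $\phi_j(t+s)\le\phi_{j-1}(t+s)+\phi_j(t)$. If $s\le0$, this follows from monotonicity. If $t\le0$, then $\phi_j(t+s)=\phi_{j-1}(t+s)$. If $s,t>0$, then $\phi_j(t+s)\le s+\phi_j(t)$ and $s=\phi_{j-1}(s)\le\phi_{j-1}(t+s)$. Finally, \eqref{eq:top} holds because $r_u+s-r_v\le N+\Delta_{L-1}\le\Delta_L$.

From \eqref{eq:cmp} and \eqref{eq:par} we also record that
\begin{equation}\label{eq:aux}
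a_i\,\rho_i(u,v)\le\frac1c\,\rho_{p(i)}(u,v),\qquad QJ_j\le\Delta_j,\qquad cQ\le2^{\gamma c}.
\end{equation}
We shall often use $\sum_{i\le j}J_i\le2J_j$. Whenever $p(i)$ appears, it is understood that $2c\le i\le L$.

\paragraph{Overwriting part of a chain.}
Fix $x$. For $0\le k<j\le L$, let $\pi[k,j]$ be obtained from $\pi$ by replacing $(w_i,s_i)$ with $(w_k,s_k)$ for all $k<i\le j$. This is again a chain. Below, $w_i$ and $s_i$ always refer to the original chain $\pi$.

\begin{lemma}\label{l:over}
For every chain, $\;B_x(\pi[k,j])\le B_x(\pi)+\sum_{k<i\le j}\rho_i(w_k,w_i)$.
\end{lemma}

\begin{proof}
Put $P_i=\rho_i(w_k,w_i;s_i-s_k)$, so that $P_k=0$. For $i>k$ we have $s_i-s_k\le\Delta_{i-1}$, and \eqref{eq:split} followed by \eqref{eq:tri} gives
\[
P_i\le P_{i-1}+\rho_{i-1}(w_{i-1},w_i;s_i-s_{i-1})+\rho_i(w_k,w_i).
\]
In $B_x(\pi[k,j])$ the summands with indices $k+1,\dots,j$ vanish. If $j<L$, the summand with index $j+1$ increases by at most $P_j$, by \eqref{eq:tri}. If $j=L$, the term $\mu(w_L)-s_L$ increases by at most $P_L$, by \eqref{eq:top}. Nothing else changes. Summing the displayed inequalities over $k<i\le j$ proves the claim.
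\end{proof}

\paragraph{The cheapest chain.}
We break ties between chains by a fixed order. In the next two lemmas we assume that $\xi_w\le\tau$ for all $w$, we let $\pi$ be the cheapest chain for $x$, and we write $t_i=\rho_i(x,w_i)$.

\begin{lemma}\label{l:crude}
The following bounds hold.
\begin{enumerate}
\item[(a)] $t_j\le QJ_j$ and $\psi_j(s_j)\le QJ_j$ for $1\le j\le L$.
\item[(b)] $\rho_i(w_{p(i)},w_i)\le t_i+J_i$ for $2c\le i\le L$.
\item[(c)] $\rho_i(w_k,w_l)\le J_i/c$ whenever $0\le k\le l\le i-c$ and $i\le L$.
\end{enumerate}
\end{lemma}

\begin{proof}
We compare $\pi$ with $\pi'=\pi[0,j]$, whose first $j$ entries are $(x,0)$. Put
\[
\sigma_i=\rho_i(x,w_{p(i)})+\rho_i(w_{p(i)},w_i)-t_i,
\]
which is non-negative by \eqref{eq:tri}. In $H$, the terms with $i\le j$ become zero, the terms with $p(i)>j$ are unchanged, and a term with $p(i)\le j<i$ changes by $a_i(\rho_i(x,w_{p(i)})-\sigma_i)$. Each value of $p$ is taken at most $c$ times, so \eqref{eq:aux} gives
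\[
H(\pi')-H(\pi)\le\sum_{i\le j}t_i-\sum_{i:\,p(i)\le j<i}a_i\sigma_i .
\]
For $i\le j$, the $i$-th summand of \eqref{eq:cost} is at most $0$ for $\pi'$. For $\pi$ it is at least $\psi_i(s_i)+3t_i-(\tau+T)J_i$. Since $C_x(\pi')\ge C_x(\pi)$, we obtain
\begin{equation}\label{eq:crude}
\psi_j(s_j)+2\sum_{i\le j}t_i+\sum_{i:\,p(i)\le j<i}a_i\sigma_i\;\le\;QJ_j+B_x(\pi')-B_x(\pi).
\end{equation}
By Lemma~\ref{l:over} with $k=0$, the right side is at most $QJ_j+\sum_{i\le j}t_i$. This proves (a). Taking $j=p(i)$, it also gives $a_i\sigma_i\le QJ_{p(i)}$, that is,
\[
\sigma_i\le cQ\,2^{-\gamma(i-p(i))}J_i\le J_i .
\]
This proves (b).

For (c) we first show that
\begin{equation}\label{eq:link}
\rho_j(w_j,w_{j+1})\le5\Delta_j\qquad(0\le j<L).
\end{equation}
For $j=0$ we have $\rho_0(x,w_1)\le t_1\le2\Delta_0$. For $j\ge1$ we bound the change of $B_x$ in another way. Its first $j$ summands are non-negative for $\pi$ and zero for $\pi'$, so
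\begin{align*}
B_x(\pi')-B_x(\pi)&\le\rho_j(x,w_{j+1};s_{j+1})-\rho_j(w_j,w_{j+1};s_{j+1}-s_j)\\
&\le(t_{j+1}+s_{j+1})-\big(\rho_j(w_j,w_{j+1})-s_j\big).
\end{align*}
The left side of \eqref{eq:crude} is non-negative. Therefore
\[
\rho_j(w_j,w_{j+1})\le QJ_j+t_{j+1}+s_{j+1}+s_j\le3QJ_j+2\Delta_j\le5\Delta_j ,
\]
which is \eqref{eq:link}. Now let $k\le l\le i-c$. By \eqref{eq:tri}, \eqref{eq:cmp} and \eqref{eq:par},
\[
\rho_i(w_k,w_l)\le\sum_{j=k}^{l-1}5\lambda^{i-j}\Delta_j
=5\Delta_i\sum_{j=k}^{l-1}2^{-\gamma(i-j)}
\le\Gamma\,2^{-\gamma c}\,bM\,J_i\le J_i/c.\qedhere
\]
\end{proof}

Part (a) allows $\psi_j(s_j)/J_j$ to be of order $\log N$ on every level. The next lemma shows that even the sum over all levels is only $O(\log N\log\log N)$.

\begin{lemma}\label{l:sum}
We have $\;\sum_{j=1}^L\big(1+\psi_j(s_j)/J_j\big)\le M/4$.
\end{lemma}

\begin{proof}
Let $3c<j\le L$ and $k=j-3c$. We compare $\pi$ with $\pi[k,j]$. Put
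\[
S=\sum_{k<i\le j}\rho_i(w_k,w_i),\qquad t=\sum_{k<i\le j}t_i .
\]
For the $2c$ indices $k<i\le j-c$, Lemma~\ref{l:crude}(c) gives $\rho_i(w_k,w_i)\le\rho_j(w_k,w_i)\le J_j/c$. For $j-c<i\le j$ we have $i>2c$ and $k<p(i)\le i-c$. Parts (c) and (b) then give
\[
\rho_i(w_k,w_i)\le\rho_i(w_k,w_{p(i)})+\rho_i(w_{p(i)},w_i)\le t_i+2J_i .
\]
Hence $S\le t+6J_j$. We now bound the increase of each part of the cost.
\begin{itemize}
\item The term $B_x$ increases by at most $S$, by Lemma~\ref{l:over}.

\item In $H$, three kinds of terms change. Those with $k<p(i)<i\le j$ become zero. A term with $k<p(i)\le j<i$ increases by at most $a_i\rho_i(w_k,w_{p(i)})\le\rho_{p(i)}(w_k,w_{p(i)})/c$, and these increases add up to at most $S$. There are fewer than $2c$ terms with $p(i)\le k<i\le j$, and the new value of each is at most $\rho_j(w_{p(i)},w_k)\le J_j/c$, by part (c). Thus $H$ increases by at most $S+2J_j$.

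\item By convexity of the exponential, $\psi_i(s)$ is non-increasing in $i$. So for $k<i\le j$, part (a) and \eqref{eq:aux} give $\psi_i(s_k)\le\psi_k(s_k)\le QJ_k\le J_j/c$. The offset terms therefore increase by at most $3J_j-\psi_j(s_j)$.

\item For $k<i\le j$, part (c) gives $\rho_i(x,w_k)\le\rho_j(w_0,w_k)\le J_j/c$. The new ceiling terms on these $3c$ levels add up to at most $9J_j+2J_j$. The old ones add up to at least $3t-2TJ_j$.

\item The terms containing $\xi$ increase by $\sum_{k<i\le j}J_i(\xi_{w_i}-\xi_{w_k})$.
\end{itemize}
The total increase is non-negative, and $2S-3t\le12J_j$. Dividing by $J_j$, we find
\[
\frac{\psi_j(s_j)}{J_j}\le28+2T+\sum_{l=0}^{3c-1}2^{-l}\big(\xi_{w_{j-l}}-\xi_{w_{j-3c}}\big).
\]
We sum this over $3c<j\le L$. For fixed $l$, all but at most $3c$ of the terms $\xi_{w_{j-l}}$ cancel against terms $\xi_{w_{j-3c}}$. As $0\le\xi_w\le\tau$, the bonuses contribute at most $6c\tau\le3cQ$ in total. The levels $j\le3c$ contribute at most $3cQ$, by part (a). Altogether
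\[
\sum_{j=1}^L\Big(1+\frac{\psi_j(s_j)}{J_j}\Big)\le(29+2T)L+6cQ\le31\,TL+6cQ\le\frac M4 .\qedhere
\]
\end{proof}

\paragraph{The ceilings rarely move.}
Fix nodes $u,v$ and put $\delta_j=\rho_j(u,v;1)$. From now on $\pi$ is the cheapest chain for $v$. For $1\le j\le L$ define
\[
Z_j=J_j\left\lceil\frac{3\rho_j(v,w_j)+3\delta_j}{J_j}-\zeta_{j,w_j}\right\rceil
-J_j\left\lceil\frac{3\rho_j(v,w_j)}{J_j}-\zeta_{j,w_j}\right\rceil .
\]
This is a non-negative integer multiple of $J_j$. Its mean requires care, because $w_j$ depends on the variables $\zeta$. In the next lemma we do \emph{not} condition on $\max_w\xi_w\le\tau$.

\begin{lemma}\label{l:iso}
We have $\E\,Z_j\le165\,\delta_j$.
\end{lemma}

\begin{proof}
Put $\beta=3\delta_j/J_j$. For a node $w$, put $\theta_w=3\rho_j(v,w)/J_j$ and
\[
K_w(z)=\lceil\theta_w+\beta-z\rceil-\lceil\theta_w-z\rceil\ge0 .
\]
Then $Z_j/J_j=\sum_w\mathbf 1\{w_j=w\}K_w(\zeta_{j,w})$.

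Fix $w$ and all random variables except $z=\zeta_{j,w}$. The costs $C_v$ depend on $z$ only through $\lceil\theta_w-z\rceil$. Hence the cheapest chain is constant on each interval $I=[\theta_w+l,\theta_w+l+1)$ with $l\in\mathbb Z$. On such an interval $K_w$ is non-increasing and has integral $\beta$.

Suppose first that $I$ meets $[0,T]$ but does not contain $T$. The weight $e^{-2z}$ varies by a factor of at most $e^2$ on $I$, so the weighted mean of $K_w$ over $I$ is at most $e^2\beta$. Removing the part of $I$ to the left of $0$ cannot increase this mean, as $K_w$ is non-increasing. Thus $\E[K_w(z)\mid z\in I]\le e^2\beta$.

For the interval that contains $T$, the integral of $K_wq$ over $I\cap[0,T]$ is at most $\beta\,q(T-1)$. This interval contributes only on the event $\mathcal F_w$ that $w_j=w$ when $\zeta_{j,w}$ is set to $T$. Summing over the intervals and over $w$, we get
\begin{equation}\label{eq:iso}
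\E\,Z_j/J_j\le e^2\beta+\beta\,q(T-1)\sum_w\Prob(\mathcal F_w).
\end{equation}

Let $\mathcal G_w$ be the event that $w\in\{w_1,\dots,w_L\}$. Assume that $\mathcal F_w$ holds, and let $\pi^*$ be the cheapest chain when $\zeta_{j,w}=T$. Restore $\zeta_{j,w}$ to its actual value and increase $\xi_w$ by $T+1$. The first change raises the cost of $\pi^*$ by at most $TJ_j$, since $T$ is an integer. The second lowers it by at least $(T+1)J_j$. Chains that avoid $w$ keep their cost. Hence $\mathcal G_w$ holds after $\xi_w$ is increased by $T+1$. As $\xi_w$ is exponential and independent of the other variables,
\[
\Prob(\mathcal F_w)\le e^{T+1}\,\Prob(\mathcal G_w).
\]
A chain has at most $L$ distinct nodes, so $\sum_w\Prob(\mathcal G_w)\le L\le e^T$. The right side of \eqref{eq:iso} is therefore at most $\big(e^2+2e^3/(1-e^{-2})\big)\beta\le55\beta$.
\end{proof}

\paragraph{The expected penalty.}
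Let $\mathcal E$ be the event that $\xi_w\le\tau$ for all $w$. It has probability at least $1-Ne^{-\tau}=1/2$. Assume that it holds. Since $1+\psi_j(\Delta_{j-1})/J_j=M$, Lemma~\ref{l:sum} shows that $s_j<\Delta_{j-1}$ for every $j$. Increasing all offsets of $\pi$ by one therefore gives a chain $\pi^+$. We compare $C_u(\pi^+)$ with $C_v(\pi)$.

The term $H$ and the terms containing $\xi$ are the same in both. The differences $s_j-s_{j-1}$ are unchanged for $j\ge2$, so by \eqref{eq:tri}
\[
B_u(\pi^+)-B_v(\pi)=-1+\rho_0(u,w_1;s_1+1)-\rho_0(v,w_1;s_1)\le-1+\delta_0 .
\]
Using $2^a-1\le a$ for $0\le a\le1$, and then Lemma~\ref{l:sum}, we get
\[
\sum_j\big(\psi_j(s_j+1)-\psi_j(s_j)\big)\le\sum_j2^{1-j}\big(J_j+\psi_j(s_j)\big)
=\frac2M\sum_j\Big(1+\frac{\psi_j(s_j)}{J_j}\Big)\le\frac12 .
\]
Finally, $\rho_j(u,w_j)\le\rho_j(v,w_j)+\delta_j$, so the $j$-th ceiling term increases by at most $Z_j$. As $\Phi(u)\le C_u(\pi^+)$, we conclude that
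\begin{equation}\label{eq:climb}
2\Phi(u)+1\le2\Phi(v)+Y,\qquad Y=2\delta_0+2\sum_{j=1}^LZ_j .
\end{equation}

It follows that $(r(u)+1-r(v))_+\le\lfloor2\Phi(v)+U+Y\rfloor-\lfloor2\Phi(v)+U\rfloor$. The right side is a non-negative integer whose mean over $U$ is $Y$. The function $g(y)=\min(y,y^d)$ is increasing, concave and subadditive, and it equals $y^d$ on the non-negative integers. Jensen's inequality gives
\[
\E_U\big(r(u)+1-r(v)\big)_+^{\,d}\le g(Y)\le2\delta_0+2\sum_{j=1}^LZ_j^d\le2\delta_0+2\sum_{j=1}^LJ_j^{d-1}Z_j ,
\]
where the last step uses that $Z_j$ is either $0$ or at least $J_j$. Conditioning on $\mathcal E$ at most doubles $\E Z_j$. By Lemma~\ref{l:iso}, and since $J_0\le1$, the output of the algorithm satisfies
\[
\E\big(r(u)+1-r(v)\big)_+^{\,d}\le660\sum_{j=0}^LJ_j^{d-1}\delta_j
=660\,(bM)^{1-d}\;\tE\sum_{j=0}^L\Delta_j^{d-1}\phi_j(y),
\]
where $y=(r_u+1-r_v)_+$. The $j$-th term of the last sum equals $y^d(y/\Delta_j)^{1-d}$ if $\Delta_j\ge y$, and $y^d(\Delta_j/y)^{d/2}$ otherwise. Summing the two geometric series, we may take
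\[
\alpha=660\left(\frac1{1-2^{d-1}}+\frac1{1-2^{-d/2}}\right)(bM)^{1-d}.
\]
By \eqref{eq:size} this has the stated order.

\paragraph{Running time.}
Step 1 needs at most two attempts on average. For step 2, fix $x$ and build the chain from level $1$ upwards. The terms of \eqref{eq:cost} that are added at level $j+1$ depend on the earlier entries only through $w_j$, $s_j$ and $w_{p(j+1)}$. The index $p(j+1)$ is one of the two largest multiples of $c$ not exceeding $j$. It is thus enough to remember $(w_j,s_j)$ and the nodes at these two indices. Hence $\Phi(x)$ is the length of a shortest path in a layered graph with $L$ layers and at most $N^3(\Delta_{L-1}+1)=O(bN^4)$ states in each layer.

We have described the algorithm with real arithmetic, but polynomially many bits suffice for the approximation ratio. Acyclic graphs are ranked by topological sorting, so we may assume $A_d^*(G)\ge1$. The coefficients of the linear programme are needed only up to a factor $2$. The arguments of the $LN^2$ ceilings have bounded densities, so all ceilings are evaluated correctly except with exponentially small probability. An error $\varepsilon$ in $\Phi$ adds at most $4\varepsilon$ to $Y$ in \eqref{eq:climb}. After closing gaps, any ranking has agony at most $N\sum_e\omega_e$, so these errors add an exponentially small amount to the expected agony. \qed

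\subsection{Proof of Proposition~\ref{p:gap}}

Lubotzky, Phillips and Sarnak \cite{lps} construct arbitrarily large $6$-regular undirected graphs, with an even number $N$ of nodes, whose girth is $\Omega(\log N)$ and whose second largest adjacency eigenvalue is at most $2\sqrt5$. Orient such a graph along an Euler tour and call the result $G$. It has $3N$ links.

Given a ranking, sort the nodes by rank and split them into a lower and an upper half. By the eigenvalue bound, at least $(6-2\sqrt5)N/4$ links join the two halves. Since in-degrees equal out-degrees, half of these go from the upper half to the lower one, and they are backward. Hence $A_d^*(G)\ge N/6$.

We now build a cheap local ranking. Let $k=\Omega(\log N)$ be the largest integer with $3k$ smaller than the girth, and put
\[
\kappa(u,v)=\big(1-\operatorname{dist}(u,v)/k\big)_+ ,
\]
where distances ignore the orientation. If $\kappa(u,v)>0$, there is a unique shortest path from $u$ to $v$. Let $\ell(u,v)$ be the number of links that it traverses along their direction minus the number that it traverses against it. If three nodes are pairwise at distance less than $k$, the union of their three paths has fewer than $3k$ links and is therefore a tree. In that case $\ell(u,v)+\ell(v,w)=\ell(u,w)$.

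Consider a triple whose three values of $\kappa$ are $\kappa_1\ge\kappa_2\ge\kappa_3$. We partition it at random as follows. With probability $\kappa_3$ it forms one block. For each of its pairs $\{u,v\}$, with probability $\kappa(u,v)-\kappa_3$ this pair is a block and the third node is alone. Otherwise all three nodes are alone. This is possible because $\kappa_1+\kappa_2-\kappa_3\le1$, which is the triangle inequality for the metric $1-\kappa$. Independently in each block, we choose ranks in $\{1,\dots,k\}$ uniformly subject to $r_v-r_u\equiv\ell(u,v)\pmod k$ for all $u,v$ in the block.

Two nodes $u,v$ share a block with probability $\kappa(u,v)$, whatever the third node is. Thus the marginals agree, and we have a local ranking. The ends of a link lie in different blocks with probability $1/k$. If they lie in the same block, the link is backward with probability $1/k$. No violation exceeds $k$, so
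\[
\Aloc(G)\le3N\cdot\frac2k\cdot k^d=6Nk^{d-1}.
\]
Also $\Aloc(G)>0$, by Proposition~\ref{p:main}. The ratio $A_d^*(G)/\Aloc(G)$ is at least $k^{1-d}/36$. \qed

\subsection{Proof of Proposition~\ref{p:hard}}

We use the following result \cite[Theorem 1.1]{svensson}. Assume the Unique Games Conjecture, and fix an integer $k\ge2$ and $\varepsilon>0$. Given a directed acyclic graph $F$ with $n$ nodes, it is NP-hard to distinguish between two cases:
\begin{enumerate}
\item[(i)] there are $k$ disjoint sets of nodes, each of size at least $(1-\varepsilon)n/k$, such that any $k-1$ of them induce a graph with no path on $k$ nodes;
\item[(ii)] every induced subgraph on $\varepsilon n$ nodes has a path on $n^{1-\varepsilon}$ nodes.
\end{enumerate}
Take $\varepsilon=1/k$ and $G=G(F,k)$. In case (ii), Lemma~\ref{l:hub} gives $A_d^*(G)\ge kn/4$ as soon as $n$ exceeds a constant that depends on $k$ and $d$.

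In case (i) there is a set $X$ of at most $2n/k$ nodes such that $F-X$ has no path on $k$ nodes. For $v\notin X$, let $D(v)\in\{1,\dots,k-1\}$ be the largest number of nodes on a path of $F-X$ that ends at $v$, and put $r(v^-)=2D(v)$ and $r(v^+)=2D(v)+1$. For $v\in X$ put $r(v^-)=2k$ and $r(v^+)=1$. Finally put $r(z)=1$. The only backward links are the inner links of the nodes in $X$ and the links $(v^-,z)$. Their total weight is at most $3n$ and their violations are at most $2k$. Hence $A_d^*(G)\le6nk^d$, and the two cases differ by a factor of at least $k^{1-d}/24$.

To remove the weights, replace each link $(u,v)$ by $\omega_{uv}$ paths of length two through new nodes. This gives a binary graph $G'$ of polynomial size, and we claim that
\[
A_d^*(G)\le A_d^*(G')\le2A_d^*(G).
\]
Given a ranking $r$ of $G$, double all ranks and give the middle nodes of $(u,v)$ the rank $2r(u)+1$. Each path then has one forward link and one link with twice the original violation, which proves the upper bound. Conversely, given a ranking $r'$ of $G'$, put $r=\lfloor r'/2\rfloor$ on the old nodes. The violation of $(u,v)$ under $r$ is at most $(r'(u)+2-r'(v))_+$. This is at most the sum of the two violations on any of its paths, and subadditivity gives the lower bound.

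The two cases therefore differ on $G'$ by a factor of at least $k^{1-d}/48$, which exceeds any given constant when $k$ is large. \qed

\end{document}
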